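\documentclass[runningheads,envcountsame]{llncs}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage{colonequals}
\usepackage{booktabs}
\usepackage{paralist}
\usepackage[noadjust]{cite}
\usepackage{hyperref}

\newcommand{\prp}[1]{\textup{\textsf{#1}}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\Lg}{\mathsf{L}}
\newcommand{\Sfour}{\mathsf{S4}}
\newcommand{\Sfive}{\mathsf{S5}}
\newcommand{\ce}{\colonequals}
\newcommand{\Var}{\mathtt{Var}}
\newcommand{\Lit}{\mathtt{Lit}}
\newcommand{\Ag}{\mathtt{Ag}}
\newcommand{\Fm}{\mathrm{Fm}}
\newcommand{\prop}{\mathrm{Prop}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\renewcommand{\phi}{\varphi}

\begin{document}
\title{Deductive Interpolation for Agents and for Atoms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Deductive Interpolation for Agents and for Atoms}
\institute{}
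\maketitle

\begin{abstract}
We ask whether interpolation for agents forces interpolation for atoms. We consider consistent normal modal logics with $n\ge 2$ agents, none of which satisfies $p\to\Box_a p$. For a fusion of this kind, we show that deductive interpolation for agents alone always holds if $n=2$, amounts to deductive interpolation for the components if $n=3$, and amounts to Craig interpolation for the components if $n\ge4$. The Robinson form of the property holds for exactly the same fusions and for no other logic considered. The main step is that such a fusion has ordinary deductive interpolation only if it has Craig interpolation. In particular, fusion does not preserve deductive interpolation, and a fusion with $\Sfive$ has even weak interpolation only if it has Craig interpolation. No Kripke completeness is assumed. We also prove deductive agent Lyndon interpolation for multi-agent $\Sfive$ and show that, outside fusions, agent Lyndon interpolation does not imply deductive interpolation for agents.

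\keywords{multi-agent systems \and deductive interpolation \and fusion \and modal logic}
\end{abstract}

\section{Introduction}
\label{sect:introduction}
A multi-agent formula has two kinds of vocabulary, its atoms and its agents, and it can entail another formula in two ways, locally or globally. Each choice of vocabulary and entailment comes with its own interpolation property. As long as only atoms are counted, the relationship is well understood: Craig interpolation, the local property, implies deductive interpolation, the global one, and the converse fails~\cite{GabbayM05,Fussner25}. When agents are counted too, the condition on them is usually added on top of the condition on atoms.

Interpolants restricted to common modalities appear in~\cite{Marx98} and, for global consequence in description logics, in~\cite{KonevLWW09}. In epistemic logic, B\'{\i}lkov\'a, Fussner, and Kuznets~\cite{BilkovaFK25} proved that $\Sfive_n$ has local Lyndon interpolants built from common agents, and local agent interpolation is now also known for several logics of distributed knowledge~\cite{MuraiLS26,Su26}. It was observed in~\cite{BilkovaFK25} that the usual passage from local to global interpolants breaks down for agents, because the deduction theorem puts boxes of every agent in front of the premise. The resulting interpolant is only known to use agents of the conclusion.

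The aim of this paper is to determine how strong the global condition on agents is when taken by itself. Suppose that interpolants must use common agents but may use arbitrary atoms. Does anything follow about atoms? Call an agent $a$ \emph{omniscient} if $p\to\Box_a p$ is a theorem. For fusions, i.e., logics without interaction axioms, that have no omniscient agents, the answer depends on the number of agents. With two agents nothing follows. With three, the condition is equivalent to deductive interpolation for each component. With four or more, it is equivalent to Craig interpolation for each component and, hence, for the whole logic. If the condition is put in the form of Robinson's joint consistency property, then being a fusion need not be assumed because it follows (Theorem~\ref{th:thresholds}).

The last threshold comes from a fact whose statement does not involve common agents at all. Kracht and Wolter~\cite{KrachtW91} proved that fusion preserves Craig interpolation for complete logics, and Wolter~\cite{Wolter98} removed the completeness assumption. We show that for deductive interpolation preservation fails as badly as it can: a fusion with at least two non-omniscient agents has deductive interpolation only if all its components have Craig interpolation (Theorem~\ref{th:collapse}). The closest precedent we know is due to Bruttomesso, Ghilardi, and Ranise~\cite{BruttomessoGR14}, who showed that quantifier-free interpolation for a first-order theory survives the addition of uninterpreted symbols only under strong amalgamation. Ghilardi and Gianola~\cite{GhilardiG18} identified superamalgamation as the corresponding condition for combining theories over Boolean algebras. In our setting the added operator is far from uninterpreted, as it may obey any normal logic that omits $p\to\Box p$. Our tool is a product construction that we call a \emph{switchboard}. It connects a world to more copies of a canonical model than a given formula has the modal depth to disturb.

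As for the question left by~\cite{BilkovaFK25}, the passage from local to global agent interpolation is sound for $\Sfive_n$ (Corollary~\ref{cor:S5}) but not for normal logics in general (Proposition~\ref{prop:examples}).

\section{Preliminaries}
\label{sect:prelim}
We follow the syntax of~\cite{BilkovaFK25}. Let $\prop$ be a countably infinite set of atoms and $A$ a finite set of $n$ agents. Formulas are built from $\bot$, $\top$, and \emph{literals} $p$ and $\neg p$ by means of $\wedge$, $\vee$, $\Box_a$, and $\Diamond_a$ for $a\in A$. Negation of compound formulas and implication are abbreviations. We write $\Lit(\phi)$, $\Var(\phi)$, and $\Ag(\phi)$ for the literals, atoms, and agents of $\phi$, where $\Lit(\neg p)=\{\neg p\}$. For a set $\Lambda$ of literals and $S\subseteq A$, the set $\Fm(\Lambda,S)$ consists of all $\phi$ with $\Lit(\phi)\subseteq\Lambda$ and $\Ag(\phi)\subseteq S$. We shorten it to $\Fm_S$ if $\Lambda$ contains all literals. Formulas of $\Fm_\varnothing$ are \emph{Boolean}.

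Throughout, a \emph{logic} is a consistent normal modal logic, and $\vdash_\Lg$, or simply~$\vdash$, is the global consequence relation of a logic $\Lg$. Let $\Box^{\le k}\phi$ be the conjunction of all $\Box_{a_1}\dots\Box_{a_j}\phi$ with $0\le j\le k$ and $a_1,\dots,a_j$ among the agents of $\Lg$. The \emph{deduction theorem} states that
\[
\Gamma,\phi\vdash\psi \qquad\text{iff}\qquad \Gamma\vdash\Box^{\le k}\phi\to\psi \text{ for some } k .
\]
We use the standard semantics (see, e.g.,~\cite{ChagrovZ97}). An \emph{$\Lg$-algebra} is a Boolean algebra with operators $\Diamond_a$ that validates $\Lg$. The \emph{Lindenbaum algebra} of $\Gamma$ is the countable $\Lg$-algebra of classes $[\chi]$ of formulas, where $[\chi]\le[\chi']$ iff $\Gamma\vdash\chi\to\chi'$. \emph{Frames} are general frames, and valuations in models are admissible. The relation $\vdash_\Lg$ is sound and complete for $\Lg$-algebras and for models on $\Lg$-frames.

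Whenever the domain of a frame is given as a Cartesian product, its admissible sets are the finite unions of products of admissible sets. An agent \emph{acts along} a factor iff its relation is that of the factor in this coordinate and equality in all others. To check that such a frame validates a one-agent logic, it suffices to split the domain into parts with no edges of this agent between them, such that each part, with the traces of admissible sets, is a frame for this logic. We call these parts \emph{fibres}.

\begin{definition}[Fusion]
The \emph{fusion} of one-agent logics, one for each $a\in A$, is the least normal logic containing all of them. For two logics it is written $\Lg_1\otimes\Lg_2$. For any logic $\Lg$, we put $\Lg_S\ce\Lg\cap\Fm_S$ and $\Lg_a\ce\Lg_{\{a\}}$.
\end{definition}
Thus, $\K_n$, $\Sfour_n$, and $\Sfive_n$ are fusions. The next lemma is essentially Thomason's conservativity theorem~\cite{Thomason80}. It shows that the components of a fusion $\Lg$ are the logics $\Lg_a$.

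\begin{lemma}[Projection]
\label{lem:projection}
Let $\Lg$ be a fusion and $S\subseteq A$. Then $\Lg_S$ is the fusion of the components indexed by $S$. There is a map $\chi\mapsto\chi^S$ from $\Fm_A$ to $\Fm_S$ that fixes $\Fm_S$, commutes with the Boolean connectives, adds no literals, and is such that $\Gamma\vdash_\Lg\chi$ implies $\Gamma^S\vdash_{\Lg_S}\chi^S$.
\end{lemma}
\begin{proof}
By Makinson's theorem~\cite{Makinson71}, the component for an agent $c\notin S$ is valid on the reflexive or on the irreflexive singleton. Accordingly, it is valid whenever $R_c$ is the identity, or whenever $R_c$ is empty. Fix one such \emph{default} relation for each $c\notin S$. In the first case replace $\Box_c\theta$ and $\Diamond_c\theta$ with $\theta$, and in the second with $\top$ and $\bot$ respectively. The default relations expand any frame for the components in $S$ to an $\Lg$-frame on which $\chi\leftrightarrow\chi^S$ is valid. All claims follow. \qed
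\end{proof}

\begin{definition}[Types of agents]
An agent $a$ is \emph{omniscient} in $\Lg$ iff $p\to\Box_a p\in\Lg$. It is \emph{bounded} iff $\bigvee_{i=0}^m\Box_a(\bigwedge_{j<i}p_j\to p_i)\in\Lg$ for some $m$, and \emph{unbounded} otherwise.
\end{definition}
If $a$ is not omniscient, then it has a \emph{link} $(F,s,t)$: an $\Lg_a$-frame $F$ with an admissible set $s$ such that $t\ce s\cap\Diamond_a(F\setminus s)$ is not empty. If $a$ is unbounded, then for each $m\ge1$ some $\Lg_a$-frame has a partition into $m$ admissible sets and a world with a successor in each of them. In particular, unbounded agents are not omniscient. If $a$ is bounded, then each world of the canonical frame of $\Lg_a$ has finitely many successors. Every agent with $\Lg_a\subseteq\Sfive$ is unbounded.

\begin{definition}[Interpolation properties]
A \emph{local interpolant} of $\phi\to\psi\in\Lg$ is a formula $\delta$ with $\phi\to\delta\in\Lg$ and $\delta\to\psi\in\Lg$. A \emph{deductive interpolant} of $\phi\vdash\psi$ is a formula $\delta$ with $\phi\vdash\delta$ and $\delta\vdash\psi$. We say that $\delta$ \emph{respects} $\mathtt{X}\in\{\Var,\Lit,\Ag\}$ iff $\mathtt{X}(\delta)\subseteq\mathtt{X}(\phi)\cap\mathtt{X}(\psi)$. Each property in the table states that interpolants of the given kind always exist.
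\begin{center}
\setlength{\tabcolsep}{6pt}
\begin{tabular}{lccccc}
\toprule
respecting & $\Var$ & $\Lit$ & $\Ag$ & $\Ag$ and $\Var$ & $\Ag$ and $\Lit$\\
\midrule
local & \prp{CIP} & \prp{LIP} & \prp{AIP} & \prp{ACIP} & \prp{ALIP}\\
deductive & \prp{DIP} & \prp{DLIP} & \prp{DAIP} & \prp{DACIP} & \prp{DALIP}\\
\bottomrule
\end{tabular}
\end{center}
The \emph{weak interpolation property} \prp{WIP} states that, whenever $\alpha,\beta\vdash\bot$, there is a formula $\delta$ with $\Var(\delta)\subseteq\Var(\alpha)\cap\Var(\beta)$ such that $\alpha\vdash\delta$ and $\delta,\beta\vdash\bot$.
\end{definition}
By the deduction theorem, \prp{CIP} implies \prp{DIP}, which implies \prp{WIP}, and \prp{LIP} implies \prp{DLIP}. By Lemma~\ref{lem:projection}, each of these five properties passes from a fusion $\Lg$ to $\Lg_S$. We will use Maksimova's theorem that a one-agent logic has the \prp{DIP} iff its algebras have the amalgamation property~\cite{GabbayM05}. The usual syntactic counterpart of amalgamation is the Robinson property (see~\cite{Metcalfe25}). Its version with agents is close to robustness under joins from~\cite{KonevLWW09}.

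\begin{definition}[Robinson properties]
A logic has the \prp{RACIP} iff the following holds for all negation-closed sets $\Lambda_1,\Lambda_2$ of literals and all $S_1,S_2\subseteq A$. If $\Gamma_1\subseteq\Fm(\Lambda_1,S_1)$ and $\Gamma_2\subseteq\Fm(\Lambda_2,S_2)$ have the same consequences in $\Fm(\Lambda_1\cap\Lambda_2,S_1\cap S_2)$, then $\Gamma_1,\Gamma_2\vdash\psi$ implies $\Gamma_2\vdash\psi$ for each $\psi\in\Fm(\Lambda_2,S_2)$. The \prp{RAIP} is the special case where $\Lambda_1$ and $\Lambda_2$ contain all literals.
\end{definition}
\prp{RACIP} implies \prp{DACIP}, and \prp{RAIP} implies \prp{DAIP}: take $\Gamma_1=\{\phi\}$ and let $\Gamma_2$ consist of the consequences of $\phi$ in the common language. Note that \prp{AIP}, \prp{DAIP}, and \prp{RAIP} put no restrictions on atoms.

\section{Deductive Agent Interpolation for Fusions}
\label{sect:transfer}
We start with sufficient conditions. This section adapts known methods to agents and to global consequence: the use of atomless Boolean algebras is due to Wolter~\cite{Wolter98}, and its model-theoretic form to Ghilardi and Gianola~\cite{GhilardiG18}. On Lyndon interpolation and amalgamation, see also~\cite{LyndonAP26}.

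\begin{lemma}[Gluing]
\label{lem:gluing}
Let $\Lg$ be a fusion and $C$ a non-trivial Boolean algebra. For each $a\in A$, let $E_a$ be an $\Lg_a$-algebra whose Boolean reduct is a subalgebra of $C$. Then $C$ is a Boolean subalgebra of an $\Lg$-algebra in which each $\Diamond_a$ extends the operator of $E_a$.
\end{lemma}
\begin{proof}
For a non-trivial Boolean algebra $B$, let $T(B)$ be the first-order theory of atomless Boolean algebras together with the diagram of $B$. It is consistent and, by quantifier elimination, complete. The periodic sequences in $E_a^\omega$ form an atomless $\Lg_a$-algebra extending $E_a$. Let $T_a$ be its first-order theory with constants for the elements of $E_a$. Both $T_a$ and $T(C)$ contain $T(E_a)$, which is a complete theory in their common language. By Robinson's joint consistency theorem~\cite{ChangK90}, $T(C)\cup T_a$ is consistent. For distinct agents, these theories share only the language of the complete theory $T(C)$. Repeated use of the same theorem gives a model of their union, which is the required algebra. \qed
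\end{proof}

\begin{definition}[Bridge]
Let $B_1$ and $B_2$ be non-trivial $\Lg$-algebras. An \emph{$S$-bridge} is a set $D\subseteq B_1\times B_2$ that contains $(0,0)$ and $(1,1)$, is closed under $\wedge$, $\vee$, and $\Box_a$, $\Diamond_a$ for $a\in S$, and is such that $(x,0)\in D$ implies $x=0$ and $(1,y)\in D$ implies $y=1$. We write $x\sqsubseteq y$ iff $x\le x'$ and $y'\le y$ for some $(x',y')\in D$. Boolean homomorphisms $e_i\colon B_i\to E$ \emph{realize} $D$ iff, for all $x$ and $y$,
\[
e_1(x)\le e_2(y)\quad\Longleftrightarrow\quad x\sqsubseteq y .
\]
\end{definition}
Such $e_1$ and $e_2$ are injective, since $x\sqsubseteq0$ implies $x=0$ and $1\sqsubseteq y$ implies $y=1$. Moreover, $D$ determines the Boolean algebra generated by their images, up to an isomorphism commuting with $e_1$ and $e_2$. Indeed, its elements are finite joins of elements $e_1(x)\wedge e_2(y)$, and such an element is $0$ iff $x\sqsubseteq\neg y$.

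\begin{lemma}[Realization]
\label{lem:realization}
Let $\Lg$ be a fusion, $S_1,S_2\subseteq A$, and $D$ an $(S_1\cap S_2)$-bridge between countable $\Lg$-algebras $B_1$ and $B_2$. Suppose that all $\Lg_a$ with $a\in S_1\cap S_2$ have the \prp{LIP}, or that they have the \prp{CIP} and $D$ is closed under complement. Then $D$ is realized in an $\Lg$-algebra by maps $e_i$ that preserve $\Diamond_a$ for all $a\in S_i$.
\end{lemma}
\begin{proof}
First fix $a\in S_1\cap S_2$ and work in $\Lg_a$. Take distinct atoms $p_x$, $q_y$, and $z_d$ for $x\in B_1$, $y\in B_2$, and $d\in D$. Take valuations $v_i$ in $B_i$ with $v_1(p_x)=v_1(z_{(x,y)})=x$ and $v_2(q_y)=v_2(z_{(x,y)})=y$. Let $\Gamma_1$ consist of all $\chi\in\Fm_{\{a\}}$ in the atoms $p_x$ with $v_1(\chi)=1$ and all $p_x\to z_{(x,y)}$ for $(x,y)\in D$. Let $\Gamma_2$ consist of all $\chi\in\Fm_{\{a\}}$ in the atoms $q_y$ with $v_2(\chi)=1$ and all $z_{(x,y)}\to q_y$ for $(x,y)\in D$. Let $E_a$ be the Lindenbaum algebra of $\Gamma_1\cup\Gamma_2$. The maps $x\mapsto[p_x]$ and $y\mapsto[q_y]$ preserve the Boolean operations and $\Diamond_a$, and $x\sqsubseteq y$ implies $[p_x]\le[q_y]$. Conversely, if $[p_x]\le[q_y]$, then
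\[
(\Box^{\le k}\gamma_1\wedge p_x)\to(\Box^{\le k}\gamma_2\to q_y)\in\Lg_a
\]
for some $k$ and conjunctions $\gamma_i$ of members of $\Gamma_i$. An interpolant $\delta$ contains only atoms $z_d$, and in the Lyndon case they are not negated. In both cases $(v_1(\delta),v_2(\delta))\in D$. Since $x\le v_1(\delta)$ and $v_2(\delta)\le y$, we get $x\sqsubseteq y$. Thus, $D$ is realized in $E_a$.

Classical logic has the \prp{LIP}, so the same argument without modalities realizes $D$ by maps $e_1,e_2$ into a Boolean algebra $C_0$ generated by their images. By the uniqueness noted above, we may regard $C_0$ as a Boolean subalgebra of each $E_a$, $a\in S_1\cap S_2$, with $e_1,e_2$ as the realizing maps. Amalgamate the Boolean reducts of these $E_a$ over $C_0$ into a Boolean algebra $C\supseteq C_0$. For $a\in S_1\setminus S_2$, let $E_a$ be $e_1(B_1)$ with $\Diamond_a$ copied from $B_1$. For $a\notin S_1$, let $E_a$ be $e_2(B_2)$ with $\Diamond_a$ copied from $B_2$. Now apply Lemma~\ref{lem:gluing}. \qed
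\end{proof}

We say that a property holds \emph{over $S$} iff it holds for all instances whose common agents belong to $S$. Over $A$, this is the property itself.

\begin{theorem}[Transfer]
\label{th:transfer}
Let $\Lg$ be a fusion and $S\subseteq A$.
\begin{compactenum}
\item If all $\Lg_a$ with $a\in S$ have the \prp{CIP}, then $\Lg$ has the \prp{ACIP} and \prp{RACIP} over $S$.
\item If all $\Lg_a$ with $a\in S$ have the \prp{LIP}, then $\Lg$ has the \prp{ALIP} and \prp{DALIP} over $S$.
\item If $S=\{c\}$ and $\Lg_c$ has the \prp{DIP}, then $\Lg$ has the \prp{RACIP} over $S$.
\end{compactenum}
\end{theorem}
\begin{proof}
In each case we specify $\Lambda$, $S_i$, and $\Gamma_i$, let $B_i$ be the Lindenbaum algebra of $\Gamma_i$, and put $D\ce\{([\delta]_1,[\delta]_2)\mid\delta\in\Fm(\Lambda,S_1\cap S_2)\}$.

\emph{Robinson property.} Here $S_i$ and $\Gamma_i$ are given, and $\Lambda\ce\Lambda_1\cap\Lambda_2$. If one $\Gamma_i$ derives $\bot$, then both do, and there is nothing to prove. Otherwise $D$ is a bridge and, in fact, an isomorphism between subalgebras of the $(S_1\cap S_2)$-reducts. We need Boolean embeddings $e_i$ of $B_i$ into an $\Lg$-algebra that preserve $\Diamond_a$ for $a\in S_i$ and satisfy $e_1(x)=e_2(y)$ for $(x,y)\in D$. In item~1, and in item~3 if $S_1\cap S_2=\varnothing$, they are provided by Lemma~\ref{lem:realization}. If $S_1\cap S_2=\{c\}$ in item~3, amalgamate the $c$-reducts of $B_1$ and $B_2$ along $D$ in an $\Lg_c$-algebra $E_c$, let $C$ be its Boolean reduct, and finish as in the proof of that lemma. Now put $v(p)\ce e_1[p]_1$ for $p\in\Lambda_1$ and $v(p)\ce e_2[p]_2$ otherwise. Then $v(\chi)=e_i[\chi]_i$ for $\chi\in\Fm(\Lambda_i,S_i)$, so $v$ maps $\Gamma_1\cup\Gamma_2$ to $1$. Hence, $e_2[\psi]_2=v(\psi)=1$, i.e., $\Gamma_2\vdash\psi$.

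\emph{Interpolation.} Let $S_1\ce\Ag(\phi)$ and $S_2\ce\Ag(\psi)$. Let $\Lambda$ be $\Lit(\phi)\cap\Lit(\psi)$ in item~2 and the set of literals over $\Var(\phi)\cap\Var(\psi)$ in item~1. For a local interpolant take $\Gamma_1=\Gamma_2=\varnothing$. For a deductive one we may assume $\phi\nvdash\bot$, as otherwise $\bot$ is an interpolant, and take $\Gamma_1\ce\{\phi\}$ and $\Gamma_2\ce\{\delta\in\Fm(\Lambda,S_1\cap S_2)\mid\phi\vdash\delta\}$. Either way $D$ is a bridge. Let $e_1,e_2$ realize it as in Lemma~\ref{lem:realization}.

Define $v(p)$ to be the join of the following at most two elements: $e_1[p]_1$ if $p\in\Lit(\phi)$, and $e_2[p]_2$ if $\neg p\in\Lit(\psi)$. Since $e_1[l]_1\le e_2[l]_2$ for $l\in\Lambda$, we have $e_1[l]_1\le v(l)$ for all $l\in\Lit(\phi)$ and $v(l)\le e_2[l]_2$ for all $l\in\Lit(\psi)$. By monotonicity,
\[
e_1[\phi]_1\le v(\phi)\qquad\text{and}\qquad v(\psi)\le e_2[\psi]_2 .
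\]
In the local case $v(\phi)\le v(\psi)$, so $[\phi]_1\sqsubseteq[\psi]_2$, which yields an interpolant. In the deductive case $v(\phi)=1$, so $v(\psi)=1$ and $\Gamma_2\vdash\psi$. A conjunction of members of $\Gamma_2$ is then an interpolant. \qed
\end{proof}

Since $\K$ and $\Sfive$ have the \prp{LIP}~\cite{Fitting83,GabbayM05}, we obtain the global counterpart of the interpolation theorem of~\cite{BilkovaFK25}.
\begin{corollary}
\label{cor:S5}
In addition to the \prp{ALIP}, logics $\K_n$ and $\Sfive_n$ have the \prp{DALIP} and the \prp{RACIP}.
\end{corollary}

\section{Switchboards}
\label{sect:switchboards}
We now prepare to turn a failure of local interpolation for one agent into a failure of deductive interpolation for two. In this section, $\Lg$ is a fusion with $A=\{a,b\}$ and $\phi\to\psi\in\Lg_a$. The set $\Lambda$ is either $\Lit(\phi)\cap\Lit(\psi)$ (the \emph{Lyndon case}) or the set of literals over $\Var(\phi)\cap\Var(\psi)$ (the \emph{Craig case}). We assume that $\phi\to\psi$ has no local interpolant in $\Sigma\ce\Fm(\Lambda,\{a\})$. Fix two atoms $r$ and $o$, called \emph{markers}, that occur in neither $\phi$ nor $\psi$. Formulas from $\Fm(\Lambda\cup\{r,\neg r,o,\neg o\},A)$ are called \emph{common}, and formulas from $\Fm_{\{a\}}$ without markers are called \emph{plain}.

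Let $X$ be the canonical frame of $\Lg_a$, with relation $R$. Its worlds are the maximal consistent sets, and its admissible sets are those defined by formulas. We write $u\preceq u'$ iff $u\cap\Sigma\subseteq u'$. The following lemma is standard.

\begin{lemma}[Simulation]
\label{lem:simulation}
There are $u^+\preceq u^-$ in $X$ with $\phi\in u^+$ and $\psi\notin u^-$. Moreover, if $u\preceq u'$, then for each $w\in R(u)$ there is $w'\in R(u')$ with $w\preceq w'$, and for each $w'\in R(u')$ there is $w\in R(u)$ with $w\preceq w'$.
\end{lemma}
\begin{proof}
As there is no interpolant, $\{\delta\in\Sigma\mid\phi\to\delta\in\Lg_a\}\cup\{\neg\psi\}$ extends to a world $u^-$. As $\Sigma$ is closed under disjunction, $\{\phi\}\cup\{\neg\delta\mid\delta\in\Sigma\setminus u^-\}$ extends to a world $u^+$. Given $w\in R(u)$, the set $\{\chi\mid\Box_a\chi\in u'\}\cup(w\cap\Sigma)$ is consistent because $\Diamond_a\delta\in u\cap\Sigma\subseteq u'$ for each $\delta\in w\cap\Sigma$. Given $w'\in R(u')$, the set $\{\chi\mid\Box_a\chi\in u\}\cup\{\neg\delta\mid\delta\in\Sigma\setminus w'\}$ is consistent because $\Box_a\delta\notin u'$, hence $\Box_a\delta\notin u$, for each $\delta\in\Sigma\setminus w'$. \qed
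\end{proof}

\begin{definition}[Switchboard]
Let $I$ be a finite set with $0\notin I$. A \emph{switchboard} consists of
\begin{compactitem}
\item an $\Lg_b$-frame $G$ with an admissible set $V(r)$;
\item a partition of $G$ into admissible sets: a possibly empty set $G_0$ and \emph{ports} $G_i$ for $i\in I$;
\item if $G_0\ne\varnothing$, a relation $R_a$ on $G_0$ that makes $G_0$, with the admissible sets contained in it, an $\Lg_a$-frame.
\end{compactitem}
The model $G\langle X\rangle$ has worlds $(g,\bar u)\in G\times X^I$. Agent $b$ acts along $G$. On $G_0\times X^I$, agent $a$ acts along $G_0$. On $G_i\times X^I$, agent $a$ acts along the $i$th copy of $X$. The marker $r$ is true iff $g\in V(r)$, and $o$ is true iff $g\notin G_0$. Any other atom $p$ is true iff $g\in G_i$ and $p\in u_i$ for some $i\in I$.
\end{definition}
Thus, each port displays its own world of $X$, and moving inside one port leaves the displays of the others as they were. We write $\bar u^+$ and $\bar u^-$ for the constant tuples with entries $u^+$ and $u^-$.

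\begin{lemma}[Switchboard properties]
\label{lem:switchboard}
The model $G\langle X\rangle$ is based on an $\Lg$-frame and has the following properties.
\begin{compactenum}
\item A plain formula $\chi$ is true at $(g,\bar u)$ with $g\in G_i$, $i\in I$, iff $\chi\in u_i$.
\item A path of length $k$ changes at most $k$ entries of $\bar u$.
\item Every common formula true at $(g,\bar u^+)$ is true at $(g,\bar u^-)$.
\end{compactenum}
\end{lemma}
\begin{proof}
Every admissible set is a finite union of products $U\times\prod_iU_i$ with $U$ inside one cell of the partition. On such a product, $\Diamond_a$ and $\Diamond_b$ amount to applying a diamond to one factor, so the results are admissible. The fibres of $b$ are copies of $G$, and those of $a$ are copies of $G_0$ or $X$. Hence, the frame validates $\Lg$. Items~1 and~2 are immediate. For item~3, one shows by induction on a common formula that its truth passes from $(g,\bar u)$ to $(g,\bar u')$ whenever $u_i\preceq u'_i$ for all $i$. For literals this holds by definition. A $b$-step, or an $a$-step within $G_0$, from either world is matched by the same step from the other. An $a$-step within a port is matched by Lemma~\ref{lem:simulation}. \qed
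\end{proof}

\section{From Deductive to Craig Interpolation}
\label{sect:collapse}

\begin{theorem}[Collapse]
\label{th:collapse}
Let $\Lg$ be a fusion, and let $a\ne b$ be agents such that $b$ is not omniscient.
\begin{compactenum}
\item If $\Lg$ has the \prp{DIP}, then $\Lg_a$ has the \prp{CIP}.
\item If $\Lg$ has the \prp{DLIP} and $a$ or $b$ is unbounded, then $\Lg_a$ has the \prp{LIP}.
\item If $\Lg$ has the \prp{WIP} and $\Lg_b\subseteq\Sfive$, then $\Lg_a$ has the \prp{CIP}.
\end{compactenum}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:projection}, we may assume $A=\{a,b\}$. Suppose that the conclusion fails, and adopt the setting of Sect.~\ref{sect:switchboards}, with the Lyndon case for item~2 and the Craig case otherwise.

For items~1 and~2, define
\[
\Phi(\chi)\ce
\begin{cases}
\Diamond_b\chi & \text{if $b$ is unbounded,}\\
\Diamond_a\Diamond_b(o\wedge\chi) & \text{if $b$ is bounded and $a$ is unbounded,}\\
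\chi\vee\Diamond_b(o\wedge\chi) & \text{if both are bounded,}
\end{cases}
\]
and let $\alpha\ce r\to\Phi(\phi)$ and $\beta\ce r\to\Phi(\psi)$. By monotonicity, $\alpha\vdash\beta$. So there is a common formula $\delta$ with $\alpha\vdash\delta$ and $\delta\vdash\beta$.

\emph{One of the agents is unbounded.} Choose $k$ such that $\Box^{\le k}\alpha\to\delta$ and $\Box^{\le k}\delta\to\beta$ belong to $\Lg$. Let $I\ce\{1,\dots,2k+1\}$. We construct a switchboard with $V(r)\ne\varnothing$ such that, for all $g\in V(r)$ and all plain $\chi$,
\begin{equation}
\label{eq:some}
G\langle X\rangle,(g,\bar u)\vDash\Phi(\chi)\quad\Longleftrightarrow\quad\chi\in u_i\text{ for some }i\in I .
\end{equation}
If $b$ is unbounded, take an $\Lg_b$-frame $G$ partitioned into admissible sets $G_i$, $i\in I$, such that $V(r)\ce\bigcap_i\Diamond_bG_i$ is not empty, and let $G_0\ce\varnothing$. Otherwise, take an $\Lg_a$-frame $Y$ partitioned into admissible sets $Y_i$, $i\in I$, with $\bigcap_i\Diamond_aY_i\ne\varnothing$, and a link $(F,s,t)$ for $b$. Let $G\ce Y\times F$ with $b$ acting along $F$, and
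\[
G_0\ce Y\times s,\qquad G_i\ce Y_i\times(F\setminus s),\qquad V(r)\ce\Bigl(\bigcap\nolimits_i\Diamond_aY_i\Bigr)\times t,
\]
with $a$ acting on $G_0$ along $Y$. In both constructions, the diamonds displayed in $\Phi$ lead from any $g\in V(r)$ to every port and cannot change $\bar u$. So \eqref{eq:some} follows from Lemma~\ref{lem:switchboard}.1.

Fix $g\in V(r)$. Each world within $2k$ steps of $(g,\bar u^+)$ still has an entry $u^+$ and, hence, satisfies $\alpha$ by~\eqref{eq:some}. Therefore, $\Box^{\le k}\delta$ is true at $(g,\bar u^+)$. This formula is common, so it is true at $(g,\bar u^-)$, and then so is $\beta$. Since $\psi\notin u^-$, this contradicts~\eqref{eq:some}.

\emph{Both agents are bounded.} This occurs only in item~1, so $\Sigma$ is closed under negation and $\preceq$ is an equivalence relation, which we denote by $\equiv$. The frame $X$ validates $\Lg_a$ even if all its subsets are made admissible (cf.~\cite{Bellissima88}). Indeed, the truth of a formula at a world depends on finitely many worlds, and on these any valuation agrees with an admissible one.

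Let $J$ be an infinite set with $|J|\ge|X|$, and let $W\ce X\times J$ be the disjoint union of $|J|$ copies of the canonical model, with all subsets admissible. Extend $\equiv$ to $W$ by ignoring the second coordinate. It has the back-and-forth property of Lemma~\ref{lem:simulation}. Let $O\subseteq W$ be the $\equiv$-class containing the copies of $u^+$ and $u^-$, and let $(F,s,t)$ be a link for $b$. For a permutation $h$ of $W$ such that $h(w)\equiv w$ for all $w$, define a model $\M_h$ on $F\times W$ as follows. Agent $b$ acts along $F$. The relation of $a$ and the non-marker atoms are defined on each fibre $\{f\}\times W$ by declaring $(f,w)\mapsto w$ an isomorphism onto $W$ if $f\in s$, and $(f,w)\mapsto h(w)$ an isomorphism onto $W$ if $f\notin s$. The marker $r$ is true on $t\times O$, and $o$ is true iff $f\notin s$. For admissible $U\subseteq F$ contained in $s$ or disjoint from it, $\Diamond_a(U\times W')$ has the form $U\times W''$. So $\M_h$ is based on a frame, and its fibres show that this is an $\Lg$-frame.

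Relate $(f,w)$ in $\M_h$ to $(f,w')$ in $\M_{\mathrm{id}}$ iff $w\equiv w'$. Since $h$ preserves $\equiv$-classes, this is a bisimulation for both agents, the markers, and the atoms of $\Lambda$. It covers both models. Hence, $\delta$ is true throughout $\M_h$ iff it is true throughout $\M_{\mathrm{id}}$.

At $(f,w)$ with $f\in t$, the model $\M_h$ satisfies $\Phi(\chi)$ for a plain $\chi$ iff $\chi$ is true in $W$ at $w$ or at $h(w)$. Note that $u^+\ne u^-$ because $\psi\in u^+$. Thus, both $\{u^+\}\times J$ and its complement in $O$ have cardinality $|J|$. Let $h$ swap these two sets and fix all other worlds. Then $\alpha$ is true throughout $\M_h$, and so is $\delta$. Hence, $\delta$ and $\beta$ are true throughout $\M_{\mathrm{id}}$. But there $\beta$ is false at $(f,(u^-,j))$ for $f\in t$. This contradiction completes items~1 and~2.

\emph{Item 3.} If $a$ is omniscient, then $\Box_a\chi\leftrightarrow(\chi\vee\Box_a\bot)\in\Lg_a$, so every formula is equivalent to a Boolean combination of its atoms and $\Box_a\bot$, and $\Lg_a$ inherits the \prp{CIP} from classical logic. We may, therefore, take a link $(F,s,t)$ for $a$. This time let
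\begin{gather*}
\Phi(\chi)\ce\Diamond_b\Diamond_a\bigl(\neg r\wedge\Box_b(o\to\chi)\bigr),\\
\alpha\ce(r\vee\Diamond_b\Diamond_ar)\wedge\bigl(r\to\Phi(\phi)\bigr),
\qquad
\beta\ce r\to\neg\Phi(\psi).
\end{gather*}
By monotonicity $\alpha,\beta\vdash\neg r$, and then the first conjunct of $\alpha$ gives $\alpha,\beta\vdash\bot$. By the \prp{WIP}, there are a common formula $\delta$ and a number $k$ such that $\Box^{\le k}\alpha\to\delta$ and $\neg\Box^{\le k}(\delta\wedge\beta)$ belong to $\Lg$.

Let $M\ce\{1,\dots,2k+1\}$ and $I\ce M\times M$, so that tuples $\bar u$ are square matrices. Let $G_0\ce F\times M\times\{0,1\}$ be a disjoint union of copies of $F$, and let each port $G_{(i,j)}$ be a new admissible singleton. Let $R_b$ be the equivalence relation with the clusters
\begin{align*}
Q_0&\ce\bigl(s\times M\times\{0\}\bigr)\cup\bigl((F\setminus s)\times M\times\{1\}\bigr),\\
Q_i&\ce\bigl((F\setminus s)\times\{i\}\times\{0\}\bigr)\cup\bigl(s\times\{i\}\times\{1\}\bigr)\cup\bigcup\nolimits_{j\in M}G_{(i,j)}\qquad(i\in M).
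\end{align*}
These are finitely many admissible sets, so $G$ is a frame for $\Sfive$ and, hence, for $\Lg_b$. Put $V(r)\ce Q_0$. For each $i\in M$, there are $a$-edges in $G_0$ from $Q_0$ to $Q_i$ and from $Q_i$ to $Q_0$. Consequently, $r\vee\Diamond_b\Diamond_ar$ is true throughout $G\langle X\rangle$ and, for $g\in Q_0$ and plain $\chi$,
\[
G\langle X\rangle,(g,\bar u)\vDash\Phi(\chi)\quad\Longleftrightarrow\quad(\exists i)(\forall j)\ \chi\in u_{(i,j)} .
\]
Fix any $g$. At most $2k$ steps from $(g,\bar u^+)$ leave some row unchanged, so $\Box^{\le 2k}\alpha$ and $\Box^{\le k}\delta$ are true at $(g,\bar u^+)$. By Lemma~\ref{lem:switchboard}.3, $\Box^{\le k}\delta$ is true at $(g,\bar u^-)$. At most $k$ steps from $(g,\bar u^-)$ leave an entry $u^-$ in every row, so $\Box^{\le k}\beta$ is true there too, contrary to the choice of $k$. \qed
\end{proof}

\begin{corollary}
\label{cor:collapse}
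Let $\Lg$ be a fusion with at least two non-omniscient agents. Each of \prp{DIP}, \prp{CIP}, \prp{ACIP}, \prp{DACIP}, and \prp{RACIP} holds for $\Lg$ iff all $\Lg_a$ have the \prp{CIP}. If, in addition, some agent is unbounded, then each of \prp{DLIP} and \prp{DALIP} holds for $\Lg$ iff all $\Lg_a$ have the \prp{LIP}.
\end{corollary}
\begin{proof}
Sufficiency is Theorem~\ref{th:transfer}. Conversely, the properties in the first list imply the \prp{DIP}, and those in the second imply the \prp{DLIP}. For each $a$ there is a non-omniscient $b\ne a$. Under the additional assumption, $b$ can be chosen so that $a$ or $b$ is unbounded. Apply Theorem~\ref{th:collapse}. \qed
\end{proof}

\begin{corollary}
\label{cor:weak}
For every one-agent logic $\Lg_1$, the fusion $\Lg_1\otimes\Sfive$ has the \prp{WIP} iff it has the \prp{CIP} iff $\Lg_1$ has the \prp{CIP}.
\end{corollary}
\begin{proof}
Combine Theorems~\ref{th:collapse}.3 and~\ref{th:transfer}.1. \qed
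\end{proof}

\begin{example}
\label{ex:twelve}
By Maksimova's classification~\cite{GabbayM05}, completed by Santschi and Vooijs~\cite{SantschiV26}, exactly 37 normal extensions of $\Sfour$ have the \prp{CIP} and exactly 49 have the \prp{DIP}, counting the inconsistent one. Let $\Lg_1$ be one of the twelve logics with the \prp{DIP} but without the \prp{CIP}. Then $\Lg_1\otimes\Lg_1$ lacks the \prp{DIP}, and $\Lg_1\otimes\Sfive$ lacks even the \prp{WIP}. On the other hand, the fusion of $\Lg_1$ with $\K+(p\leftrightarrow\Box_bp)$ is a notational variant of $\Lg_1$. So one non-omniscient agent would not suffice in Corollary~\ref{cor:collapse}.
\end{example}

\section{Interpolation for Agents Alone}
\label{sect:alone}
We return to the properties that do not restrict atoms. The first observation is that a private agent can play the part of private atoms: the values of an atom can be stored in worlds that only this agent reaches.

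\begin{lemma}[Private agents]
\label{lem:private}
Let $\Lg$ be a fusion, $S\subseteq A$, and let $b,c\in A\setminus S$ be distinct non-omniscient agents. If $\Lg$ has the \prp{DAIP}, then $\Lg_S$ has the \prp{DIP}. If $\Lg$ has the \prp{AIP}, then $\Lg_S$ has the \prp{CIP}.
\end{lemma}
\begin{proof}
Let $\phi,\psi\in\Fm_S$, let $P\ce\Var(\phi)\cap\Var(\psi)$, and let $r$ be a fresh atom. Obtain $\phi^*$ from $\phi$ by substituting $\Diamond_bq$ for each atom $q\notin P$, and $\psi^*$ from $\psi$ by substituting $\Diamond_cq$ for each atom $q\notin P$. For $\delta\in\Fm_S$, obtain $\delta'$ by substituting $\top$ for $r$ and $\bot$ for all other atoms outside $P$.

Given a model $\N$ on an $\Lg_S$-frame $N$ and $d\in\{b,c\}$, take a link $(F,s,t)$ for $d$ and define a model $\N^d$ on $N\times F$. The agents of $S$ act along $N$, agent $d$ acts along $F$, and the remaining agents have the default relations from the proof of Lemma~\ref{lem:projection}. This is an $\Lg$-frame. At $(w,f)$, an atom from $P$ is true iff it is true at $w$; the atom $r$ is true iff $f\in t$; and any other atom $q$ is true iff it is true at $w$ and $f\notin s$. For such $q$ and $f\in t$, the formula $\Diamond_dq$ is true at $(w,f)$ iff $q$ is true at $w$, whereas $q$ itself is false at $(w,f)$. Hence, for $f\in t$ and $\delta\in\Fm_S$,
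\begin{equation}
\label{eq:layers}
\begin{gathered}
\N^b,(w,f)\vDash\phi^*\iff\N,w\vDash\phi,\qquad
\N^c,(w,f)\vDash\psi^*\iff\N,w\vDash\psi,\\
\N^d,(w,f)\vDash\delta\iff\N,w\vDash\delta' .
\end{gathered}
\end{equation}
If $\phi\to\psi\in\Lg_S$, then $\phi^*\to\psi^*\in\Lg$, and the \prp{AIP} gives a local interpolant $\delta\in\Fm_S$. By~\eqref{eq:layers}, $\delta'$ is a Craig interpolant of $\phi\to\psi$.

Now let $\phi\vdash_{\Lg_S}\psi$, and put
\[
\alpha\ce r\to\Bigl(\phi^*\wedge\bigwedge\nolimits_{a\in S}\Box_ar\Bigr),\qquad\beta\ce r\to\psi^* .
\]
We have $\alpha\vdash r\to\Box_{a_1}\dots\Box_{a_j}\phi^*$ for all $a_1,\dots,a_j\in S$. So the deduction theorem for $\Lg_S$ and substitution give $\alpha\vdash\beta$. The \prp{DAIP} provides a deductive interpolant $\delta\in\Fm_S$. If $\phi$ is true throughout $\N$, then $\alpha$ and $\delta$ are true throughout $\N^b$, so $\delta'$ is true throughout $\N$. Thus, $\phi\vdash_{\Lg_S}\delta'$.

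Finally, let $\delta'$ be true throughout $\N$. In $\N^c$, the formula $\delta$ is true on each layer $N\times\{f\}$ with $f\in t$. On the other layers, $r$ is false everywhere. Substituting $\bot$ for $r$ turns $\alpha$, and hence $\delta$, into a theorem of $\Lg$. As the agents of $\delta$ never leave a layer, $\delta$ is true on these layers too. Therefore, $\beta$ is true throughout $\N^c$, and $\psi$ throughout $\N$. Thus, $\delta'\vdash_{\Lg_S}\psi$. \qed
\end{proof}

The second observation is that the Robinson property for agents leaves no room for interaction axioms.

\begin{lemma}[Independence]
\label{lem:independence}
Every logic $\Lg$ with the \prp{RAIP} is a fusion.
\end{lemma}
\begin{proof}
Call an algebra with operators for the agents in $S$ \emph{extendable} iff it embeds into the $S$-reduct of an $\Lg$-algebra. Extendability is preserved by subalgebras and direct powers. For $S=A$, it means being an $\Lg$-algebra.

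\emph{Step 1. Let $S\cap T=\varnothing$. A countable non-trivial algebra $B$ with operators for $S\cup T$ is extendable if its $S$-reduct and $T$-reduct are.} Take a surjective valuation $v\colon\prop\to B$. Let $\Gamma_1\ce\{\chi\in\Fm_S\mid v(\chi)=1\}$ and $\Gamma_2\ce\{\chi\in\Fm_T\mid v(\chi)=1\}$. Since the reducts are extendable, the Boolean consequences of either set are exactly the Boolean $\delta$ with $v(\delta)=1$. By the \prp{RAIP}, the same is true of $\Gamma_1\cup\Gamma_2$. Hence, $v(p)\mapsto[p]$ is a well-defined Boolean embedding of $B$ into the Lindenbaum algebra of $\Gamma_1\cup\Gamma_2$. It preserves $\Diamond_a$ for $a\in S\cup T$, because $q\leftrightarrow\Diamond_ap$ belongs to $\Gamma_1\cup\Gamma_2$ whenever $v(q)=\Diamond_av(p)$.

\emph{Step 2. Every countable non-trivial $\Lg_a$-algebra $B$ is extendable.} Let $Y$ be the canonical frame of $\Lg$ and $Y^+$ its countable algebra of admissible sets. Let $B[Y]$ consist of the functions $f\colon Y\to B$ that take finitely many values, each on an admissible set. Define the Boolean operations and $\Diamond_a$ pointwise, and for $c\ne a$ put
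\[
(\Diamond_cf)(y)\ce\bigvee\{f(y')\mid y'\in R_c(y)\}.
\]
This join is finite, $\Diamond_cf\in B[Y]$, and $B[Y]$ is countable. The $a$-reduct of $B[Y]$ is a subalgebra of a power of $B$. Its $(A\setminus\{a\})$-reduct is extendable, since the maps $f\mapsto\{y\mid f(y)\in U\}$, for ultrafilters $U$ of $B$, form a separating family of homomorphisms from it to the reduct of $Y^+$.

Let $B_0$ be the free $\Lg_a$-algebra on $\prop$. By the definition of $\Lg_a$, it embeds into the $a$-reduct of the free $\Lg$-algebra, so it is extendable. By Step~1, $B_0[Y]$ is an $\Lg$-algebra. A surjective homomorphism $B_0\to B$ induces a surjective homomorphism $B_0[Y]\to B[Y]$. Hence, $B[Y]$ is an $\Lg$-algebra as well. The constant functions form a copy of $B$ in its $a$-reduct.

\emph{Step 3.} Let $\Lg'\subseteq\Lg$ be the fusion of the logics $\Lg_a$, and consider the free $\Lg'$-algebra on $\prop$. Its one-agent reducts are extendable by Step~2. Adding one agent at a time by Step~1, we see that it is an $\Lg$-algebra. Thus, $\Lg\subseteq\Lg'$. \qed
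\end{proof}

\begin{theorem}[Thresholds]
\label{th:thresholds}
Let $\Lg$ be a logic with $n\ge2$ agents, none of them omniscient. The following are equivalent:
\begin{compactenum}[(a)]
\item $\Lg$ has the \prp{RAIP};
\item $\Lg$ is a fusion and has the \prp{DAIP};
\item $\Lg$ is a fusion and
\begin{compactitem}
\item $n=2$, or
\item $n=3$ and all $\Lg_a$ have the \prp{DIP}, or
\item $n\ge4$ and all $\Lg_a$ have the \prp{CIP}.
\end{compactitem}
\end{compactenum}
Moreover, if $\Lg$ is a fusion, then it has the \prp{AIP} iff $n=2$ or all $\Lg_a$ have the \prp{CIP}.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:independence} shows that (a) implies (b).

Assume (b), and let $a\in A$. If $n=3$, then $\Lg_a$ has the \prp{DIP} by Lemma~\ref{lem:private} for $S=\{a\}$. If $n\ge4$, apply that lemma to $S=\{a,a'\}$ for some $a'\ne a$. The fusion $\Lg_S$ has the \prp{DIP}, so $\Lg_a$ has the \prp{CIP} by Theorem~\ref{th:collapse}.1. This proves (c).

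Assume (c), and consider an instance of the \prp{RAIP}. If $S_1\subseteq S_2$, then $\Gamma_1$ lies in the common language and, hence, follows from $\Gamma_2$. If $S_2\subseteq S_1$, then $\Gamma_2$ follows from $\Gamma_1$, so $\psi$ is a consequence of $\Gamma_1$ in the common language. In both cases $\Gamma_2\vdash\psi$. Otherwise, $|S_1\cap S_2|\le n-2$, and Theorem~\ref{th:transfer} applies: item~1 with $S=\varnothing$ if $n=2$, item~3 if $n=3$, and item~1 with $S=A$ if $n\ge4$. This proves (a).

For the last claim, necessity is Lemma~\ref{lem:private} for $S=\{a\}$. For sufficiency, if one of $\Ag(\phi)$ and $\Ag(\psi)$ contains the other, then $\phi$ or $\psi$ is an interpolant. Otherwise use Theorem~\ref{th:transfer}.1, with $S=\varnothing$ if $n=2$. \qed
\end{proof}

\begin{corollary}
For logics with at least four agents, none of them omniscient, the \prp{RAIP} implies the \prp{ACIP} and the \prp{RACIP}. With three such agents, the \prp{RAIP} implies neither the \prp{DIP} nor the \prp{AIP}.
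\end{corollary}
\begin{proof}
The first claim follows from Theorems~\ref{th:thresholds} and~\ref{th:transfer}. For the second, take the fusion of three copies of $\Lg_1$ from Example~\ref{ex:twelve}, and use Theorem~\ref{th:thresholds} and Corollary~\ref{cor:collapse}. \qed
\end{proof}

\begin{corollary}
The number of logics extending $\Sfour_n$ that have the \prp{RAIP} and no omniscient agents is $2^{\aleph_0}$ for $n=2$, is $47^3$ for $n=3$, and is $35^n$ for $n\ge4$.
\end{corollary}
\begin{proof}
A fusion determines its components and is determined by them. There are $2^{\aleph_0}$ normal extensions of $\Sfour$~\cite{ChagrovZ97}. Only two contain $p\to\Box p$, namely, the inconsistent one and the logic of a reflexive singleton. Both have the \prp{CIP}. It remains to subtract them from the counts in Example~\ref{ex:twelve}. \qed
\end{proof}

\section{Beyond Fusions}
\label{sect:beyond}
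By Lemma~\ref{lem:projection} and Theorem~\ref{th:transfer}, a fusion with the \prp{ACIP} has the \prp{DACIP}. We now show that the obstacle met in~\cite{BilkovaFK25} cannot be removed for arbitrary logics. We also show that the Robinson property in Lemma~\ref{lem:independence} cannot be replaced with the existence of interpolants.

\begin{proposition}
\label{prop:examples}
Let $A=\{a,b\}$.
\begin{compactenum}
\item The logic $\K_2+\Box_a\Box_b\bot$ has the \prp{ALIP} but not the \prp{DAIP}.
\item The logic $\K_2+\Box_a\Box_b\Box_a\bot$ has the \prp{ALIP} and the \prp{DALIP} but is not a fusion.
\end{compactenum}
\end{proposition}
\begin{proof}
Let $\Lg$ be either logic, $\kappa$ its axiom, and $\sigma$ the word $ab$ or $aba$ respectively. Since $\kappa$ has no atoms, $\Gamma\vdash_\Lg\chi$ iff $\Gamma,\kappa\vdash_{\K_2}\chi$. Thus, $\vdash_\Lg$ is complete for the Kripke models that have no path labelled $\sigma$.

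Assign to each occurrence of a modal subformula of $\chi$ the word of agents met on the way from the root of $\chi$ to it, including its own. Obtain $\chi^\circ$ by replacing the outermost occurrences whose word ends in $\sigma$ with $\top$ for boxes and $\bot$ for diamonds. Unravel any Kripke model from a world $w$, and delete the paths whose label contains $\sigma$ as a factor. Then $\chi^\circ$ is true at $w$ iff $\chi$ is true at the root of the remaining tree. This tree is a model of $\Lg$, and nothing is deleted if the original model has no path labelled $\sigma$. Hence, $\chi\in\Lg$ implies $\chi^\circ\in\K_2$, and $\chi\leftrightarrow\chi^\circ\in\Lg$. So if $\phi\to\psi\in\Lg$, an \prp{ALIP} interpolant of $\phi^\circ\to\psi^\circ$ in $\K_2$, which exists by Corollary~\ref{cor:S5}, is one of $\phi\to\psi$ in $\Lg$.

In the first logic, $\Diamond_b\top\vdash\Box_a\bot$, and an interpolant respecting agents would have to be Boolean. A single world with a $b$-loop and no $a$-loop shows that all Boolean consequences of $\Diamond_b\top$ are tautologies. But $\Box_a\bot\notin\Lg$. So the \prp{DAIP} fails.

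The second logic is not a fusion, because $\Lg_a$ and $\Lg_b$ are copies of $\K$ while $\kappa\notin\K_2$. Let $\phi\vdash_\Lg\psi$. If $\Ag(\phi)=A$, apply the \prp{DALIP} for $\K_2$ to $\phi\wedge\kappa\vdash_{\K_2}\psi$. If $\Ag(\psi)=A$, apply it to $\phi\vdash_{\K_2}\Box^{\le k}\kappa\to\psi$ for a suitable $k$. Otherwise, $\Ag(\phi)\subseteq\{c\}$ and $\Ag(\psi)\subseteq\{d\}$ for some $c,d\in A$, and it is enough to show that $\phi\vdash_{\K_2}\psi$. Suppose that $\phi$ is true throughout a Kripke model and $\psi$ is false at its world $w$. Unravel the model from $w$, keeping only the paths with labels $d^ic^j$. Then $\phi$ is still true everywhere, $\psi$ is false at the root, and no path is labelled $aba$. This contradicts $\phi\vdash_\Lg\psi$. \qed
\end{proof}

\section{Conclusion and Future Work}
For logics with at least two agents, none of them omniscient, we have characterized the Robinson property for agents, and for fusions of this kind also deductive and local interpolation for agents. From four agents on, the Robinson property forces Craig interpolation for atoms. Two of the four agents serve to hide atoms, and the other two are enough to erase the difference between deductive and Craig interpolation.

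Our converse results for Lyndon and weak interpolation are narrower than the one for deductive interpolation. We do not know whether Theorem~\ref{th:collapse}.2 holds when both agents are bounded, or how far the assumption $\Lg_b\subseteq\Sfive$ in Theorem~\ref{th:collapse}.3 can be relaxed. Further, the examples of Sect.~\ref{sect:beyond} rely on formulas without atoms, all of which are equivalent to $\top$ or $\bot$ in $\Sfive_n$. We leave open whether local agent interpolation implies the deductive one for all normal extensions of $\Sfive_n$.

\end{document}
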